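# Attainable Congestion Curves for Small Mixed-Autonomy Ride-Hailing Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how total travel time can depend on the autonomous vehicle (AV) penetration rate in the ride-hailing model of Hou, Wang, Li and Pang, when the fleet is fully used and small relative to total traffic. Arc travel times are polynomials of degree at most $p$ with nonnegative coefficients. We show that two equilibria on the same network and demands, with traveler times $T,T'$ and empty-vehicle times $E,E'$, satisfy
$$(T-T')^2\le p^2(p+1)^{-1-1/p}\,(E+E')\max\{T,T'\},$$
and that the constant is best possible. In the small-fleet limit, this inequality is the only restriction on a continuous curve of travel time against penetration. Every curve that respects it is approached uniformly, by all fully used equilibria, in single-company instances with a constant matching time and suitably chosen networks, service areas and cost coefficients. Every continuous shape therefore occurs after scaling. In particular, a moderate penetration rate can be the worst one.

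## 1. Introduction

Ride-hailing companies have begun to operate AVs alongside human-driven vehicles (HVs), and regulators must decide what AV share to permit. Hou et al. (2025) address this question with an equilibrium model that couples dispatching, mode choice, capped customer waiting and congestion. Their analysis allows fleets of any positive size. In their Sioux Falls experiments, average travel time varies little with the penetration rate and is smallest near one half.

Our objective is to find out how much of these two observations could become a theorem about the model. Let $N$ be the fleet size and $\kappa$ the AV share. Let $T$ be the travelers' total Wardrop time, and $T_0$ its value without ride-hailing. Since demands are rates, $T_0$ is also the number of vehicles on the road without ride-hailing. Throughout, arc times are polynomials of degree at most $p$ with nonnegative coefficients, and
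$$b_p\triangleq\max_{0\le\zeta\le1}\zeta(1-\zeta^p)=\frac{p}{(p+1)^{1+1/p}},\qquad K_p\triangleq\sqrt{p\,b_p}.$$
Thus $K_1=1/2$ and $K_4\approx1.463$. We make three contributions.

- **Size of the effect.** As $N/T_0\to0$, the largest possible value of $|T-T_0|$ is $(K_p+o(1))\sqrt{NT_0}$. This follows from an inequality valid for every fleet size and waiting function (Proposition 7). In a three-node example with quartic arc times, a fleet amounting to 0.68% of traffic raises travel time by 12.6%.

- **Complete characterization.** Suppose that all $\kappa N$ AVs and $(1-\kappa)N$ HVs are in use. Put $\ell(\kappa)\triangleq\kappa+(1-\kappa)/\mu^{\rm HV}$, where $\mu^{\rm HV}$ is the HV relaxation factor. A continuous function $f$ on $[0,1]$ is a uniform small-fleet limit of the curves $\kappa\mapsto(T-T_0)/\sqrt{NT_0}$ if and only if
$$f(\kappa)^2\le K_p^2\,\ell(\kappa),\qquad \big(f(\kappa)-f(\kappa')\big)^2\le K_p^2\big(\ell(\kappa)+\ell(\kappa')\big)\qquad\forall\,\kappa,\kappa'.\tag{1}$$
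This is Theorem 6. Its construction uses one company and a constant matching time, and it chooses the network, service areas and cost coefficients.

- **Policy insights.** Every continuous function satisfies (1) after scaling. Hence no monotonicity, unimodality or preference for moderate penetration holds across all instances of the model.

Section 2 discusses earlier work, and Sections 3 and 4 state the model. Section 5 gives the construction and the main results. Section 6 presents the small example, and Section 7 concludes. The Appendix proves Theorem 6 and Proposition 7.

## 2. Related Work

Three lines of research bear on our question.

### 2.1. Ride-Hailing Equilibria

Ban et al. (2019) formulated the e-hailing equilibrium with empty trips and congestion. Hou et al. (2025) extended it to mixed fleets, AV caps and capped waiting. Gao et al. (2026) study a Markovian model with forward-looking drivers. These works treat existence and computation, and they assess policies numerically. We describe the range of answers that the model of Hou et al. can give.

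### 2.2. Mixed-Autonomy Routing

Greater autonomy is known to increase delay on some networks. Mehr and Horowitz (2020) show this when AVs keep shorter headways. Yi and Wei (2026) give sufficient conditions for improvement and for deterioration when AVs route altruistically, together with a nonmonotone example. In the present model all vehicles congest roads equally, and penetration acts through empty trips. We know of no earlier characterization of the possible penetration curves in any of these models.

### 2.3. Sensitivity of Wardrop Equilibria

Englert et al. (2010) and Takalloo and Kwon (2020) bound the effect of scaling demand. Babaioff et al. (2009) show that a small amount of malicious flow can hurt or help the other travelers. They measure that flow by its volume, whereas a fleet constraint limits vehicle-hours.

The results closest to Proposition 7 are square-root estimates for other perturbations. Wu and Möhring (2020) obtain Hölder exponent $1/2$, with instance-dependent constants, under changes of costs and demands. Li et al. (2026) obtain bounds that scale with the square root of a computed flow's convergence gap. Proposition 7 concerns empty-vehicle time and has a sharp constant independent of the network.

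We borrow several tools. The constant $b_p$ and the arc-by-arc method come from price-of-anarchy theory (Roughgarden, 2003; Correa et al., 2004). Lemma 2 uses the extension formula of McShane (1934), and Lemma 3 uses a graph covering in the sense of Gross (1974). The question is analogous to the characterization of excess demand functions (Debreu, 1974).

## 3. Problem Statement

### 3.1. Modeling Foundations

Fix an integer $p\ge1$. Each arc $a$ of a directed network has a positive length and a travel time $c_a(q)$, where $q$ is its total flow. The function $c_a$ is a nonzero polynomial of degree at most $p$ with nonnegative coefficients. Path times are additive, and all simple paths are available. Free-flow times may vanish, as the path-cost conditions of Hou et al. allow.

Each origin–destination (OD) pair $(i,j)$ has a demand $D_{ij}>0$. Its travelers either drive solo (SV) or ride with a fleet $(k,x)$ that serves the pair, where $k$ is a company and $x\in\{\mathrm{AV},\mathrm{HV}\}$. After a drop-off, a fleet vehicle travels empty to its next customer.

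The relaxation factors $\mu^{\rm AV},\mu^{\rm HV}\ge1$ are fixed and common to all companies. The service and pickup factors $(\mu^x_{\rm ser},\mu^x_{\rm pick})$ equal $(\mu^{\rm AV},1)$ for AVs and $(1,\mu^{\rm HV})$ for HVs.

### 3.2. Notation

We omit the superscripts $k,x$ when the fleet is clear.

| Symbol | Meaning |
|---|---|
| $N^k$, $N$ | Fleet size of company $k$, and $\sum_kN^k$ |
| $\kappa\in[0,1]$ | AV cap, written $\mu^{\rm cap}_{\rm AV}$ by Hou et al. |
| $\pi_{ij}$ | Fastest time from $i$ to $j$ under the current flows |
| $t^0_{ij}$, $d_{ij}$ | Time and length of the fastest free-flow path |
| $D^{\rm SV}_{ij}$, $D^{k,x}_{ij}$ | Solo drivers and riders |
| $z_{s,ij}$ | Vehicles sent from a served destination $s$ to serve $(i,j)$ |
| $v_a$, $y_a$ | Traveler flow (solo and riding) and empty flow on arc $a$ |

Given $y\ge0$, a *Wardrop flow on the background $y$* routes all demands on fastest paths for the times $c_a=c_a(v_a+y_a)$. We write
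$$T\triangleq\sum_a v_ac_a=\sum_{(i,j)}D_{ij}\pi_{ij},\qquad E\triangleq\sum_a y_ac_a .$$
Such a flow exists, and its arc times are unique (Beckmann et al., 1956). By compactness, these times are continuous in $y$. Every routing $v'$ of the same demands satisfies
$$\sum_a c_av'_a\ge T.\tag{2}$$
We denote by $T_0$ the value of $T$ for $y=0$.

## 4. Mathematical Formulation

The following four modules restate the complementarity system $({\rm NCP})_{\rm main}$ of Hou et al. (2025). The coefficients $F,\alpha,\beta,\gamma$ are positive, and the multipliers $\phi,\lambda,\nu,\sigma$ are nonnegative.

**The traffic module.** Flows balance for each fleet and each OD pair:
$$\sum_{(i,j)}z_{s,ij}=\sum_iD^{k,x}_{is},\qquad \sum_sz_{s,ij}=D^{k,x}_{ij},\qquad D^{\rm SV}_{ij}+\sum_{k,x}D^{k,x}_{ij}=D_{ij}.\tag{3}$$
The path complementarity conditions say that all vehicles use fastest paths and that
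$$0\le t^{\rm SV}_{ij}\le\pi_{ij},\qquad 0\le t_{ij}\le\mu^x_{\rm ser}\pi_{ij},\qquad 0\le t_{s,i}\le\mu^x_{\rm pick}\pi_{si}.\tag{4}$$
Each upper bound holds with equality when the corresponding flow is positive. In particular, $v$ is a Wardrop flow on the background $y$.

**The company module.** The number of type-$x$ vehicles in use is $L^x\triangleq\sum_{s,(i,j)}(t_{s,i}+t_{ij})z_{s,ij}$. For each company,
$$0\le\nu_{\rm AV}\perp\kappa N^k-L^{\rm AV}\ge0,\qquad 0\le\nu\perp N^k-L^{\rm AV}-L^{\rm HV}\ge0 .$$
Put $\hat\nu=\nu+\nu_{\rm AV}$ for AVs and $\hat\nu=\nu$ for HVs. The net revenue of a dispatch is
$$r_{s,ij}\triangleq F_{ij}+\alpha_1(t_{ij}-t^0_{ij})+\alpha_2d_{ij}-\beta_1t_{ij}-(\beta_1-\beta_3)t_{s,i}-\beta_2(d_{ij}+d_{si}),$$
and optimal dispatching requires
$$0\le z_{s,ij}\perp -r_{s,ij}+\hat\nu\,(t_{s,i}+t_{ij})+\phi_s-\lambda_{ij}\ge0.\tag{5}$$

**The waiting module.** The capped waiting time is
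$$w_{ij}\triangleq\min\Big\{w^{\max}_{ij},\ \widetilde w_{ij}+\sum_s\theta_{s,ij}t_{s,i}\Big\}.$$
Here $\widetilde w_{ij}\ge0$ is the matching time, and the cap $w^{\max}_{ij}\ge0$ is a continuous function of the travel times. The weight $\theta_{s,ij}\in[0,1]$ equals $z_{s,ij}/D^{k,x}_{ij}$ when the denominator is positive.

**The traveler module.** The disutilities are
$$V_{ij}\triangleq F_{ij}+\alpha_1(t_{ij}-t^0_{ij})+\alpha_2d_{ij}+\gamma_1t_{ij}+\gamma_2w_{ij},\qquad V^{\rm SV}_{ij}\triangleq\alpha_1^{\rm SV}t^{\rm SV}_{ij}+\alpha_2^{\rm SV}d_{ij},$$
and mode choice requires
$$0\le D^{k,x}_{ij}\perp V_{ij}+\lambda_{ij}-\sigma_{ij}\ge0,\qquad 0\le D^{\rm SV}_{ij}\perp V^{\rm SV}_{ij}-\sigma_{ij}\ge0.\tag{6}$$

An *equilibrium* is a solution of all four modules. It is *fully used* if $L^{\rm AV}=\kappa N^k$ and $L^{\rm HV}=(1-\kappa)N^k$ for every company. This condition makes $\kappa$ the actual penetration rate. An *instance* consists of all the data except $\kappa$.

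## 5. Characterization of the Attainable Curves

Our goal is to identify the functions described in the following definition.

**Definition 1.** A continuous $f:[0,1]\to\mathbb R$ is *attainable* if for every $\varepsilon>0$ there is an instance with $N\le\varepsilon T_0$ such that, for each $\kappa\in[0,1]$:

1. a fully used equilibrium exists;
2. every fully used equilibrium satisfies $\big|(T-T_0)/\sqrt{NT_0}-f(\kappa)\big|\le\varepsilon$.

Fix a continuous $f$ satisfying (1). We build an instance with $N=1$ in three steps. Empty vehicles congest certain roads, called *gates*, and closing one gate takes $1/m$ vehicles, where $m$ is a large integer. A small population of travelers avoids the closed gates. Their detours change the load on arterials that carry almost all the traffic. As $\kappa$ varies, the fleet closes different gates and so steers the arterial load.

**First step: a schedule of gates.** For each vehicle type we define a list of events, starting from the empty set of gates. The list has phases $n=1,\dots,m$. Phase $n$ adds a new gate and then repeats the following two events $n$ times: add a new gate, then remove the oldest gate present. Let $S^x_h$ be the set after event $h$ for type $x$, with $S^x_0=\emptyset$. The two types use different gates, and $G$ is the set of all gates.

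Sets in phase $n$ have size $n$ or $n+1$, and the final set has size $m$. Each phase removes all the gates it inherited. Hence two sets of one type are disjoint whenever their sizes differ by at least 3.

Call $S=S^{\rm AV}_h\cup S^{\rm HV}_{h'}$ *$\kappa$-admissible* if
$$\Big|\frac{|S^{\rm AV}_h|}{m}-\kappa\Big|\le m^{-1/3},\qquad \Big|\frac{|S^{\rm HV}_{h'}|}{m}-\frac{1-\kappa}{\mu^{\rm HV}}\Big|\le m^{-1/3}.$$
Equip the subsets of $G$ with the metric $\rho(S,S')\triangleq K_p\sqrt{|S\triangle S'|/m}$.

**Lemma 2.** Let $\delta>0$. For all large $m$ there is $\psi:2^G\to\mathbb Q$ with $\psi(\emptyset)=0$ such that:

(A) $|\psi(S)-\psi(S')|<\rho(S,S')$ whenever $S\ne S'$;

(B) $|\psi(S)-f(\kappa)|\le2\delta$ whenever $S$ is $\kappa$-admissible.

*Proof.* Let $Q$ consist of $(\emptyset,0)$ and all pairs $(S,f(\kappa))$ with $S$ $\kappa$-admissible. We claim that, for large $m$,
$$|t-t'|\le\rho(S,S')+\delta\qquad\forall\,(S,t),(S',t')\in Q.$$
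A $\kappa$-admissible set has $|S|/m\ge\ell(\kappa)-2m^{-1/3}$. The first inequality of (1) therefore gives the claim when one pair is $(\emptyset,0)$.

Now let $S$ be $\kappa$-admissible and $S'$ be $\kappa'$-admissible. If $|\kappa-\kappa'|\le5\mu^{\rm HV}m^{-1/3}$, the claim follows from the uniform continuity of $f$. Otherwise the sizes differ by at least $3m^{2/3}$ for each type, so $S$ and $S'$ are disjoint. Then $|S\triangle S'|/m\ge\ell(\kappa)+\ell(\kappa')-4m^{-1/3}$, and the second inequality of (1) gives the claim.

The function $\psi_1(S)\triangleq\inf_{(S',t')\in Q}\{t'+\rho(S,S')\}$ is 1-Lipschitz for $\rho$. By the claim, $t-\delta\le\psi_1(S)\le t$ for $(S,t)\in Q$. To obtain $\psi$, subtract $\psi_1(\emptyset)$, multiply by a number slightly below 1, and round the nonzero values to nearby rationals. $\square$

**Second step: a core network.** We next realize $\psi$ as a change in total travel time.

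**Lemma 3.** Fix $m$ and $\psi$ as in Lemma 2. There are an integer $M$ and numbers $y_*,c_*>0$ with $My_*c_*=1/m$ such that, for every large $\Lambda$, some acyclic network with demands has the following properties.

(A) Each gate corresponds to $M$ arcs with time $c_*(q/y_*)^p$. These arcs have pairwise distinct end nodes. Each is the only arc leaving its tail and the only arc entering its head.

(B) For $S\subseteq G$, put background $y_*$ on the arcs of the gates in $S$, and none elsewhere. Then some Wardrop flow is zero on these arcs and at most $y_*$ on the other gate arcs.

(C) The total time $T_S$ of this flow satisfies $T_S=\Lambda^2+O(\Lambda)$ and $T_S-T_\emptyset=\Lambda\psi(S)+O(1)$ as $\Lambda\to\infty$.

*Proof.* We first build a congestion game and then turn it into a network. Put
$$\xi_S\triangleq\frac{\psi(S)-\min\psi}{p},\qquad U\triangleq1+\max_S\xi_S,\qquad Y\triangleq(p+1)^{1/p}U,\qquad c_*\triangleq\frac1{mY}.$$
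Choose a positive integer $R$ such that every $n_S\triangleq R\xi_S/U$ is an integer. The resources are the gates, each with time $c_*(q/Y)^p$, and $R$ arterials, each with time $(\Lambda/R)(q/\Lambda)^p$. Every arterial carries a captive demand $\Lambda$.

A further population of size $U$ has one option $(S,I)$ for each $S\subseteq G$ and each set $I$ of $n_S$ arterials. This option uses the gates outside $S$ and the arterials in $I$. It also takes the fixed time
$$k_S\triangleq\Lambda\Big(1-\frac{n_S}R\Big)+C-\frac{c_*|G\setminus S|}{p+1}+\frac{b_p|S|}{2mU}-\frac{p\,\xi_S^2}{2U},$$
where $C$ is independent of $\Lambda$ and makes every $k_S$ positive.

Put background $Y$ on the gates in $S$, and spread the population evenly over the options $(S,I)$. Gates in $S$ then take time $c_*$, and the other gates take time $c_*/(p+1)$. The difference is $b_p/(mU)$. Each arterial carries $\Lambda+\xi_S$ and takes time $(\Lambda+p\xi_S)/R+O(1/\Lambda)$. An option $(S',I')$ therefore takes time
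$$\Lambda+C+\frac1U\Big[\frac{b_p}{m}\Big(|S\setminus S'|+\frac{|S'|}2\Big)+p\,\xi_S\xi_{S'}-\frac p2\,\xi_{S'}^2\Big]+O(1/\Lambda).$$
The options in use all take the same time. Option $(S',I')$ exceeds it by
$$\frac{\rho(S,S')^2-(\psi(S)-\psi(S'))^2}{2pU}+O(1/\Lambda).$$
By Lemma 2(A), this is positive for $S'\neq S$ and large $\Lambda$. The assignment is thus an equilibrium of the game. Its total time is
$$\Lambda^2(1+\xi_S/\Lambda)^p+U\big(\Lambda+O(1)\big)=\Lambda^2+(U+p\xi_S)\Lambda+O(1).$$

It remains to realize the game on a network without creating additional routes. Order the resources. Let $\Gamma$ be the vector space over $\mathbb Z_2$ with one basis vector $\mathbf 1_{e,\omega}$ for each resource $e$ and option $\omega$. Put $M\triangleq|\Gamma|$ and $y_*\triangleq Y/M$. The network has the following parts.

- For each resource $e$ and each $g\in\Gamma$, there is an arc $(e,g)$ with its own end nodes. Its time at flow $q$ is the time of $e$ at load $Mq$.
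- The two ends of each arterial arc form an OD pair of demand $\Lambda/M$.
- For each $g\in\Gamma$, there is an OD pair $(o_g,o'_g)$ of demand $U/M$.
- For each $g$ and option $\omega$, new connector arcs labeled $(g,\omega)$ complete a path from $o_g$ to $o'_g$ through the arcs $(e,g+\mathbf 1_{e,\omega})$, $e\in\omega$, in order. These connectors have positive constant times that sum to the fixed time of $\omega$.

Consider any path from $o_g$ to $o'_g$. It meets each resource at most once. Suppose it enters an arc of resource $e$ with label $(g_1,\omega_1)$ and leaves with label $(g_2,\omega_2)$. Then $g_2-g_1=\mathbf 1_{e,\omega_1}+\mathbf 1_{e,\omega_2}$. These differences sum to zero along the path, and different resources involve different coordinates. So every difference vanishes, the label never changes, and the path is one of those prescribed.

Finally, place $1/M$ of the flow of each option $\omega$ on each path $(g,\omega)$. Every arc $(e,g)$ then carries $1/M$ of the load of $e$. Route times and total time agree with those of the game, which proves (A)–(C). $\square$

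**Third step: a fleet that follows the schedule.** For each gate arc, call its tail 1 and its head 2. Attach two new nodes 3 and 4 and the following arcs and OD pairs.

- The arcs $(2,3)$, $(4,1)$ and $(4,3)$ have constant time $\iota$. The arc $(3,4)$ has time $\iota(1+q/y_*)$.
- The *feeder* is the OD pair $(2,1)$, with demand $y_*$. Its vehicles will return empty over the gate arc.
- If the schedule ever removes the gate, the *stopper* is the OD pair $(4,3)$, with demand $y_*$. Its vehicles will return empty over $(3,4)$ and delay the feeder.

There is one company, with $N=1$. Type $x$ serves exactly the feeders and stoppers of its own gates. The *rank* of a feeder is the index of the event that adds its gate. The rank of a stopper is the index of the event that removes its gate.

To make the network strongly connected, add a hub with arcs from every node and to every node except the nodes 2 and 4. No arc can carry more than twice the total demand. Give the hub arcs a constant time exceeding the sum of all other arc times at that flow. A fastest path then avoids the hub whenever possible.

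Core travelers cannot use the attached arcs, since doing so would revisit a node 1. Feeder travelers take the path $2,3,4,1$, and stopper travelers take the arc $(4,3)$. For each served pair $(i,j)$, the arc $(j,i)$ is the only arc entering $i$.

We choose the remaining data in the following order.

1. Let $\iota\triangleq\big(9mY|G|\max\{\mu^{\rm AV},\mu^{\rm HV}\}\big)^{-1}$.
2. Let $\bar t\ge\iota$ exceed every possible value of the time variables in (4). Put $B\triangleq2\bar t/\iota$ and $u_h\triangleq\iota(4B)^{-h}$. Let $\eta$ be one quarter of the smallest $u_h$ over all ranks $h$.
3. Choose positive arc lengths so that $d_{ij}=4\iota+u_h$ for a feeder of rank $h$, and $d_{ij}=\iota+u_h$ for a stopper of rank $h$.
4. Put $\alpha_1^{\rm SV}=\alpha_2^{\rm SV}=1$ and $\gamma_1^x=2/\mu^x_{\rm ser}$. Let the matching time be any finite constant.
5. Choose $F_{ij},\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3,\gamma_2$ positive, with $\beta_1\ge\beta_3$, and so small that
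$$|r_{s,ij}|\le\eta,\qquad |V_{ij}-\gamma_1t_{ij}|\le\eta\tag{7}$$
whenever the time variables lie in $[0,\bar t\,]$.

**Lemma 4.** The following hold in every equilibrium of this instance, for every $\kappa$.

(A) $z_{s,ij}=0$ unless $s=j$.

(B) For each type $x$ there is an index $h\ge0$ with the following property. Except possibly for the gate of event $h$, the arcs of a type-$x$ gate carry empty flow $y_*$ if the gate lies in $S^x_h$, and no empty flow otherwise.

*Proof.* Fix $x$.

(A) Suppose $z_{s,ij}>0$ with $s\ne j$. Every path from $s$ to $i$ ends with the arc $(j,i)$. Hence $d_{si}>d_{ji}$, and (4) gives $t_{s,i}\ge t_{j,i}$. It follows that $r_{s,ij}<r_{j,ij}$. Comparing (5) for $s$ and for $j$ gives $\phi_s<\phi_j$. However, (3) implies $\sum z_{s,ij}(\phi_s-\phi_j)=0$, so no such dispatch occurs.

(B) Call $d_{ij}-\pi_{ij}$ the *surplus* of a served pair. By (A), a stopper of rank $h$ has surplus $u_h$. A feeder of rank $h$ has surplus $u_h-\iota D/y_*$, where $D$ is the number of riders on its stopper, or zero if it has none.

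Put $P\triangleq\min_s\phi_s+\hat\nu\iota\ge0$. By (5) and (7), every served pair has $\lambda_{ij}\le BP+\eta$. A pair with riders has $t_{ij}\ge\iota$, and hence $\lambda_{ij}\ge P-\eta$. Together with (4), (6) and (7), these bounds give
$$D^x_{ij}>0\ \Rightarrow\ d_{ij}-\pi_{ij}\ge P-2\eta,\qquad D^{\rm SV}_{ij}>0\ \Rightarrow\ d_{ij}-\pi_{ij}\le BP+2\eta.\tag{8}$$

If type $x$ has no riders, take $h=0$. Otherwise let $h$ be the largest rank with riders. Then $P\le u_h+2\eta$, so a pair with solo drivers has surplus at most $2Bu_h<u_{h-1}$.

Consequently, everyone rides on each stopper of rank below $h$. The feeder of such a stopper has surplus at most $\iota/4-\iota<-2\eta$, so it has no riders by (8). A feeder of rank below $h$ whose stopper is absent or has rank above $h$ has surplus at least $u_{h-1}$, so all its travelers ride. Feeders of rank above $h$ have no riders. These cases cover every gate except that of event $h$. $\square$

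By (A), the traveler and empty time on the arcs attached to one gate arc is at most $9\iota y_*$. The choice of $\iota$ therefore gives the following bound.
$$\text{The attached arcs contribute at most }1/m\text{ to each of }T,\ T_0,\ L^{\rm AV},\ L^{\rm HV}.\tag{9}$$

**Lemma 5.** For every $\kappa\in[0,1]$, the instance has a fully used equilibrium.

*Proof.* Take as unknowns the riders $D^x_{ij}\in[0,y_*]$ and two prices $P^x\in[0,\iota]$. Put $z_{j,ij}=D^x_{ij}$ and $\theta_{j,ij}=1$, and set all other $z$ and $\theta$ to zero. Route the travelers by a Wardrop flow on the resulting background, and set all times to their upper bounds in (4). Define
$$\nu=\nu_{\rm AV}=0,\qquad \phi_s=P^x+\eta,\qquad \lambda_{ij}=P^x+\eta-r_{j,ij}\ge0 .$$
Condition (5) holds because $r_{s,ij}\le r_{j,ij}$. The quantities $L^x$ and $\Phi_{ij}\triangleq V_{ij}+\lambda_{ij}-V^{\rm SV}_{ij}$ are continuous in the unknowns. By (7),
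$$-\eta\le\Phi_{ij}-P^x+(d_{ij}-\pi_{ij})\le3\eta .$$

Let $\kappa^{\rm AV}=\kappa$ and $\kappa^{\rm HV}=1-\kappa$. A variational inequality with a continuous map on a nonempty compact convex set has a solution (Facchinei and Pang, 2003, Corollary 2.2.5). Apply this on the box of unknowns, pairing $D^x_{ij}$ with $\Phi_{ij}$ and $P^x$ with $\kappa^x-L^x$. We check that $L^x=\kappa^x$ at a solution.

- If $0<P^x<\iota$, this is immediate.
- If $P^x=\iota$, then $L^x\ge\kappa^x$. Every $\Phi_{ij}$ of type $x$ is positive, so there are no riders and $L^x=0=\kappa^x$.
- If $P^x=0$, then $L^x\le\kappa^x$. The feeders of the $m$ gates that are never removed have $\Phi_{ij}\le-\eta$, so all their travelers ride. Hence $L^x\ge mMy_*c_*=1\ge\kappa^x$.

Finally, (6) holds with $\sigma_{ij}=\min\{V_{ij}+\lambda_{ij},V^{\rm SV}_{ij}\}\ge0$ on served pairs and $\sigma_{ij}=V^{\rm SV}_{ij}$ on the others. $\square$

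We can now state the main result. Both of its parts rely on Proposition 7, and both statements are proved in the Appendix.

**Theorem 6.** Fix $p\ge1$ and $\mu^{\rm AV},\mu^{\rm HV}\ge1$, and let $f:[0,1]\to\mathbb R$ be continuous.

(A) If $f$ is attainable, with any number of companies and any matching times, then $f$ satisfies (1).

(B) If $f$ satisfies (1), then $f$ is attainable with one company and any prescribed finite constant matching time.

**Proposition 7.** Let $v$ and $v'$ be Wardrop flows for the same network and demands on backgrounds $y$ and $y'$, with arc times $c_a$ and $c'_a$. Put
$$H\triangleq\sum_a\big[(y_a-y'_a)^+c_a+(y'_a-y_a)^+c'_a\big]\le E+E'.$$
Then
$$(T-T')^2\le K_p^2\,H\max\{T,T'\},\qquad\text{and hence}\qquad|T-T'|\le K_p\sqrt{HT'}+K_p^2H.\tag{10}$$

**Remark.** Theorem 6 has the following consequences.

- Every continuous $f$ with $|f|\le K_p/\sqrt{2\mu^{\rm HV}}$ is attainable. Such a curve may peak at $\kappa=1/2$ or change sign any number of times.
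- Both envelopes $\pm K_p\sqrt{\ell(\kappa)}$ are attainable, but no attainable curve touches both. For $\mu^{\rm HV}=1$, condition (1) reads $\max|f|\le K_p$ and $\max f-\min f\le\sqrt2K_p$.
- The attainable set does not depend on $\mu^{\rm AV}$.
- Total vehicle-hours, including those of the fleet, lie between $T$ and $T+N$. The theorem therefore also holds with vehicle-hours in place of $T$.

## 6. A Benchmark Example

A three-node network shows that the constant in (10) cannot be reduced. Take $\xi>0$ so small that $\delta\triangleq((1+\xi)^p-1)/p<1$, and let $\iota>0$.

| Arc | $(1,2)$ | $(1,3)$ | $(3,2)$ | $(3,1)$ |
|---|---|---|---|---|
| Time | $q^p$ | $\delta(q/\xi)^p$ | $1-\delta$ | $\iota$ |

The demands are $D_{12}=1+\xi$ and $D_{31}=(p+1)^{1/p}\xi$. Without ride-hailing, a flow $\xi$ takes the bypass through node 3, and both routes from 1 to 2 take time 1.

Now let an AV fleet serve only the pair $(3,1)$ and carry all its travelers. Its empty vehicles raise the bypass time to $1+p\delta=(1+\xi)^p$, and all of $D_{12}$ uses the arc $(1,2)$. With a constant matching time and large $\alpha_2^{\rm SV}$, this is a fully used equilibrium for $\kappa=1$ and $N=L^{\rm AV}$. Suitable multipliers are $\hat\nu=0$, $\phi=\max\{r,0\}$, $\lambda=\phi-r$ and $\sigma_{31}=V_{31}+\lambda$.

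As $\iota\to0$,
$$T_0\to1+\xi,\qquad T\to(1+\xi)^{p+1},\qquad N\to E=\frac{\xi\,((1+\xi)^p-1)}{b_p}.$$
Therefore
$$\frac{(T-T_0)^2}{E\,T}\to b_p\,\frac{(1+\xi)^p-1}{\xi(1+\xi)^{p-1}},$$
which tends to $K_p^2$ as $\xi\to0$.

The square root comes from rerouting. If travelers kept their routes, the inequality $v\,(c(v+y)-c(v))\le p\,y\,c(v+y)$ would limit the increase to $p$ times the empty-vehicle time. The table compares the two effects for $p=4$ and $\iota\to0$.

| $\xi$ | Fleet share $N/T_0$ | Fixed-route bound $pN/T_0$ | Actual increase in $T$ |
|---|---|---|---|
| 0.003 | 0.0067% | 0.027% | 1.2% |
| 0.01 | 0.075% | 0.30% | 4.1% |
| 0.03 | 0.68% | 2.7% | 12.6% |

## 7. Conclusion

For polynomial arc times and small, fully used fleets, the two inequalities (1) describe exactly the continuous limiting curves of travel time against AV penetration. They limit the size of the response and leave its shape free. A recommended penetration rate must therefore rest on properties of the particular network and its travelers.

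The results are worst-case statements. The networks of Section 5 are very large, and their cost coefficients are chosen by the construction. Theorem 6(B) does not cover the M/M/1 matching time of Hou et al., under which (3) forces every wait to equal its cap. We leave open which curves remain attainable with that matching time, with calibrated coefficients, or on planar networks.

## Appendix

### A1. Proof of Theorem 6

(A) By (4), a fully used equilibrium satisfies
$$E\le\sum_k\big(L^{k,\rm AV}+L^{k,\rm HV}/\mu^{\rm HV}\big)=\ell(\kappa)N.$$
Take the instances of Definition 1 with $\varepsilon\to0$, so that $T/T_0\to1$. Apply (10) first to an equilibrium at $\kappa$ and the state $y=0$, and then to equilibria at $\kappa$ and $\kappa'$. Dividing by $NT_0$ and passing to the limit gives (1).

(B) Use the instance of Section 5. Lemma 5 supplies a fully used equilibrium for each $\kappa$. Consider any such equilibrium, and let $S=S^{\rm AV}_h\cup S^{\rm HV}_{h'}$ be given by Lemma 4. In this proof, constants in $O(\cdot)$ depend only on $p$ and $\mu^{\rm HV}$. Constants in $O_m(\cdot)$ may also depend on $m$ and $\psi$, but not on $\Lambda$, $\kappa$ or the equilibrium.

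On the core network, the travelers form a Wardrop flow $v$ on the background $y$, with arc times $c_a$. Let $v',y',c'$ describe the state of Lemma 3(B) for $S$. The two backgrounds agree outside the arcs of the gates of events $h$ and $h'$. Call these arcs *exceptional*; there are at most $2M$ of them.

*The exceptional arcs.* Put $Z_a\triangleq(c_a-c'_a)(v_a-v'_a)$. Applying (2) to both states gives $\sum_aZ_a\le0$. On nonexceptional arcs $Z_a\ge0$, because arc times are nondecreasing.

On an exceptional arc we have $y_a,y'_a,v'_a\le y_*$ and $c'_a\le c_*$. There are two cases.

- If $v_a\le2y_*$, then $c_a\le3^pc_*$ and $Z_a\ge-2\cdot3^py_*c_*$.
- If $v_a>2y_*$, then $c_a\ge2c_*$ and $Z_a\ge y_*c_a/2$.

Since $My_*c_*=1/m$, it follows that
$$\sum_aZ_a^+\le\frac{4\cdot3^p}{m},\qquad H\le\sum_{a\text{ exceptional}}y_*(c_a+c'_a)=O(1/m).\tag{11}$$

*Admissibility of $S$.* On a nonexceptional arc of a gate in $S$, we have $v'_a=0$, $c'_a=c_*$ and $c_a=c_*(1+v_a/y_*)^p$. Distinguishing whether $v_a\le m^{-1/2}y_*$ gives
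$$0\le y_*(c_a-c_*)\le2^pm^{-1/2}y_*c_*+m^{1/2}Z_a.$$
There are at most $2(m+1)M$ such arcs, so these terms sum to $O(m^{-1/2})$. Together with (9) and (11), this yields
$$\kappa=L^{\rm AV}=\frac{|S^{\rm AV}_h|}m+O(m^{-1/2}),\qquad 1-\kappa=L^{\rm HV}=\mu^{\rm HV}\frac{|S^{\rm HV}_{h'}|}m+O(m^{-1/2}).$$
For large $m$, the set $S$ is therefore $\kappa$-admissible, and Lemma 2 gives $|\psi(S)-f(\kappa)|\le2\delta$.

*The total time.* Take $\Lambda\ge1$ so large that $T_{S'}\le2\Lambda^2$ for every $S'\subseteq G$. By (10) and (11), the total time of the core travelers is $T_S+O(\Lambda m^{-1/2})$. Lemma 3(C) and (9) now give
$$T-T_0=\Lambda\psi(S)+O(\Lambda m^{-1/2})+O_m(1),\qquad\sqrt{NT_0}=\Lambda+O_m(1).$$
Hence
$$\Big|\frac{T-T_0}{\sqrt{NT_0}}-f(\kappa)\Big|\le2\delta+O(m^{-1/2})+O_m(1/\Lambda).$$
Choose $\delta=\varepsilon/6$, then $m$ large, and then $\Lambda$ large. The right-hand side is at most $\varepsilon$, and $N=1\le\varepsilon T_0$. $\square$

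### A2. Proof of Proposition 7

The first inequality of (10) is symmetric, so assume $T>T'$. Absorb the common background $\min\{y_a,y'_a\}$ into each arc time function. The shifted functions are again polynomials of degree at most $p$ with nonnegative coefficients. We may thus assume $H=\sum_a(y_ac_a+y'_ac'_a)$.

Fix an arc, drop its index, and write $q=v+y$ and $q'=v'+y'$. We claim that for $0\le\tau\le1/2$,
$$(c-c')\big(v'-(1-2\tau)v\big)\le p\tau^2vc+b_p(yc+y'c').\tag{12}$$
This is clear if $c=c'$. In the other cases we use the fact that multiplying the flow by $\zeta\in[0,1]$ multiplies the arc time by at least $\zeta^p$.

If $c>c'$, put $\zeta=q'/q<1$. Then $c-c'\le(1-\zeta^p)c$ and $v'\le\zeta v+\zeta y$. Since $1-\zeta^p\le p(1-\zeta)$, the left side of (12) is at most
$$\zeta(1-\zeta^p)\,yc+p(1-\zeta)\big(2\tau-(1-\zeta)\big)^+vc\le b_pyc+p\tau^2vc.$$

If $c<c'$, put $\zeta=q/q'<1$. Then $c'-c\le(1-\zeta^p)c'$ and $(1-2\tau)v-v'\le\zeta q'-v'\le\zeta y'$. The left side of (12) is at most $b_py'c'$. This proves the claim.

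Sum (12) over the arcs. By (2), $\sum_ac_av'_a\ge T$ and $\sum_ac'_av_a\ge T'$. Since $1-2\tau\ge0$, we obtain
$$2\tau(T-T')\le p\tau^2T+b_pH.$$
The choice $\tau=(T-T')/(pT)$ gives $(T-T')^2\le pb_pHT$. This choice satisfies $\tau\le1/2$ unless $p=1$ and $T>2T'$.

In that remaining case, put $\chi=T/(2T')>1$. For affine arc times, the inequality $\chi qv'\le\chi^2v'^2+q^2/4$ gives $\chi cv'\le\chi^2c'v'+qc/4$. Summing and using (2) yields $\chi T\le\chi^2T'+(T+H)/4$, that is, $H\ge T(T-T')/T'$. Since $T^2\ge4T'(T-T')$, we conclude that $(T-T')^2\le HT/4=K_1^2HT$.

The second inequality of (10) follows from the first, because $\max\{T,T'\}\le T'+|T-T'|$. $\square$
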